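# Sharp Step Size Limits for Stochastic Line Search with General Directions under Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the analysis of Lapucci and Pucci for stochastic line searches along general directions extends to ill-conditioned problems. We consider $\mu$-strongly convex averages of convex, $L$-smooth terms with a common minimizer, and preconditioners that are chosen before the mini-batch is drawn and have eigenvalues in a fixed interval of positive length. For every condition number $\kappa=L/\mu$ above an explicit bound, we compute exactly the constant step size that separates guaranteed linear convergence from possible divergence. For a fixed interval and batch size it has order $1/(\kappa L)$, whereas a constant preconditioner tolerates order $1/L$. In the worst case, every rule for choosing nonnegative steps, including exact line search on the full objective, needs order $\kappa^2\log(1/\varepsilon)$ iterations, and this order is attained. The examples are quadratic, use preconditioners that depend on the iterate, and can be made to satisfy all the conditions that Lapucci and Pucci impose on directions. For their general class of directions, with single samples and the covariance constant of plain SGD, we also find the critical step size asymptotically as $\kappa\to\infty$.

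## 1. Introduction

Training a supervised model amounts to solving
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x). \tag{1}$$
An over-parametrized model can fit every example, so the terms share a minimizer, and stochastic gradient descent (SGD) converges linearly. Suppose that the terms are convex and $L$-smooth and that $f$ is $\mu$-strongly convex. Then a step of order $1/L$ gives accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa=L/\mu$ [2, 3]. A stochastic Armijo line search achieves this order without knowing $L$ [4].

Practical methods seldom move along the plain stochastic gradient. Lapucci and Pucci [1] gave conditions under which the line search can be combined with other directions, and proved a linear rate under the Polyak-Łojasiewicz (PL) condition. As we check in Section 2, their bound is a contraction only if $\kappa<4$.

One might expect this restriction to disappear for convex problems and for the directions that [1] regards as unproblematic. These have the form $-H_kg_k$, where $g_k$ is the stochastic gradient and $H_k$ is conditionally uncorrelated with $g_k$, with eigenvalues in $[c_2,c_1]$. The classical counterexamples for adaptive methods do not apply, since they rely on correlation.

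In this paper we show that the restriction can be removed only at the price of much shorter steps, and we compute that price. Let $H_k$ be chosen before the sample is drawn, and let $\chi=c_1/c_2>1$. With one sample per iteration and $\kappa\ge 1+2(1-\chi^{-1/2})^{-2}$, the critical step size on the convex problems above is exactly
$$\alpha^*=\frac{2}{c_1L\left[1+\left(\sqrt{\chi(\kappa-1)-1}-\sqrt{\kappa-1}\right)^2\right]}. \tag{2}$$
Every smaller constant step gives linear convergence. Every larger one gives almost sure divergence for some quadratic problem and some admissible preconditioner. For $\chi=2$ and $\kappa=1001$, the value (2) is about 172 times smaller than the limit $2/(c_1L)$ for a constant preconditioner. The worst-case complexity is $\Theta((\chi-1)^2\kappa^2\log(1/\varepsilon))$ for small $\varepsilon$, and no rule for choosing nonnegative steps improves it.

The mechanism is simple. Gradient noise displaces the iterate along directions of high curvature, and a constant metric damps this displacement. A metric that depends on the iterate can instead convert part of it into motion along a flat direction, away from the solution. Our lower bounds concern the worst case over admissible directions. They make no claim about a specific method such as Adam or L-BFGS.

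Section 2 describes the algorithm and earlier work, and Section 3 fixes the assumptions. Section 4 proves convergence below the critical step. Section 5 gives the matching lower bounds and their consequences for [1]. Section 6 treats general directions and a diagonal example in the plane, and Section 7 concludes.

## 2. Preliminaries and Related Works

At iteration $k$ we draw $B$ independent uniform indices. We let $f_k$ be the average of the corresponding terms and set $g_k=\nabla f_k(x^k)$. The symbol $\mathbb E_k$ denotes expectation given everything that precedes this draw. For random vectors, we write $\mathrm{Cov}_k(u,v)=\mathbb E_k[u^Tv]-\mathbb E_k[u]^T\mathbb E_k[v]$ and $\mathrm{Var}_k(u)=\mathrm{Cov}_k(u,u)$.

The update is $x^{k+1}=x^k+\alpha_kd_k$. Given $\gamma,\delta\in(0,1)$, the line search returns the first of the steps $\alpha_0^k,\delta\alpha_0^k,\delta^2\alpha_0^k,\dots$ that satisfies
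$$f_k(x^k+\alpha d_k)\le f_k(x^k)+\gamma\alpha\, d_k^Tg_k. \tag{3}$$
Assumptions 4.1 and 5.1 of [1] require
$$\|d_k\|\le c_1\|g_k\|,\qquad d_k^Tg_k\le-c_2\|g_k\|^2,\qquad \mathrm{Cov}_k(d_k,g_k)\ge-c_3\mathrm{Var}_k(g_k). \tag{4}$$
In addition, $\sigma=c_2-c_3(1-1/\rho)$ must be positive, where $\rho$ is the constant in the strong growth condition $\mathbb E_k\|g_k\|^2\le\rho\|\nabla f(x^k)\|^2$.

Under (4), all steps up to $\alpha_{\rm low}=2c_2(1-\gamma)/(c_1^2L)$ satisfy (3) [1, Lemma 4.2]. For initial steps in $[\delta\alpha_{\rm low},\alpha_{\max}]$, Theorem 5.3 of [1] gives the convergence factor $\eta\alpha_{\max}$, with
$$\eta=\frac1{\delta\alpha_{\rm low}}+\frac{c_1^2L}{2\gamma c_2}-2\sigma\mu.$$
A factor below one forces $c_1^2L<4\gamma c_2\sigma\mu$. Since $\sigma\le c_2\le c_1$, this implies $\kappa<4$. The framework is applied to momentum directions in [5].

Uncorrelated preconditioners with bounded eigenvalues are a standard class in the analysis of SGD [6]. The result closest to ours is Theorem 4 of Meng et al. [7]. Under strong growth, it gives the factor $1-1/(\chi^2\rho\kappa)$ with a step $c_2/(c_1^2\rho L)$. Since $\rho$ can be as large as $\kappa$, this is a complexity of order $\chi^2\kappa^2$. The same type of argument also loses a factor $\rho$ for plain SGD, where convexity removes the loss. It therefore leaves open whether preconditioning really has a cost. Vaswani et al. [8] do retain steps of order $1/L$ on convex problems, but they assume monotone preconditioners and bounded iterates.

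On the negative side, Reddi et al. [9] showed that Adam can fail on convex problems. Beznosikov et al. [10] showed that biased compression can diverge on interpolating quadratics. In both cases the transformation depends on the gradient to which it is applied, and removing this dependence is the remedy proposed in [11, 12]. More recently, Vary et al. [13] proved statistical lower bounds for a fixed preconditioner. An and Huo [14] studied how fast a varying preconditioner must stabilize to preserve the Polyak-Ruppert central limit theorem. We know of no earlier exact step size threshold, or $\kappa^2$ lower bound, for uncorrelated preconditioners under interpolation.

Two general ideas are borrowed. Our convergence proof combines a Lyapunov function with quadratic constraints, as in [15] and, for inexact SGD, in [16]. Destabilizing a system by switching among stable ones according to its state is classical in control theory [17].

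## 3. The Interpolation Setting

We use two classes of problems. The constant $L$ bounds the smoothness of each term, so it corresponds to $L_{\max}$ in [1].

**Assumption 3.1.** Each $f_i$ is $L$-smooth, all the $f_i$ are minimized at a point $x^*$, and $2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2$ for all $x$, where $f^*=f(x^*)$.

**Assumption 3.2.** Assumption 3.1 holds, each $f_i$ is convex, and $f$ is $\mu$-strongly convex.

Under Assumption 3.1 we have
$$\frac1N\sum_i\|\nabla f_i(x)\|^2\le2L(f(x)-f^*)\le\kappa\|\nabla f(x)\|^2,$$
as in [18]. Strong growth thus holds with $\rho=1+(\kappa-1)/B$, and we use this value throughout.

**Definition 3.3.** Let $0<c_2<c_3\le c_1$. The directions are *predictably preconditioned* if $d_k=-H_kg_k$, the symmetric matrix $H_k$ is determined before the $k$-th batch is drawn, and
$$c_2I\preceq H_k\preceq c_1I,\qquad \mathrm{Var}_k(d_k)\le c_3^2\,\mathrm{Var}_k(g_k).$$

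For $c_3=c_1$, the variance bound follows from the eigenvalue bound. By the Cauchy-Schwarz inequality, these directions satisfy (4) with the same three constants. Allowing $c_3$ close to $c_2$ will let us meet the requirement $\sigma>0$ as well.

If $H_k$ is constant, a change of variables reduces the method to SGD. Under Assumption 3.2 it then converges for every constant step below $2/(c_1L)$, and the step $1/(c_1L)$ gives complexity $O(\chi\kappa\log(1/\varepsilon))$. This is the benchmark for what follows.

Our results hold when the problem is ill-conditioned enough for the variation of the metric to matter.

**Assumption 3.4.** With $K=\dfrac{c_3^2(\kappa-1)}{B\,c_1c_2}$, we have $\min\{K,\kappa-1\}\ge 2\big(1-\sqrt{c_2/c_1}\big)^{-2}$.

Under this assumption, define
$$s=\sqrt{c_1c_2(1-1/K)},\qquad \Lambda=c_1+c_2-2s,\qquad \alpha^*=\frac{2}{LK\Lambda}. \tag{5}$$
For $B=1$ and $c_3=c_1$, this is the value (2). We also write $a=c_1+c_2-s$ and $h=c_1c_2/s$, so that $(K-1)h=Ks$.

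**Lemma 3.5.** *Let Assumption 3.4 hold and set $\Delta=(\sqrt{c_1}-\sqrt{c_2})^2$. Then $\kappa>3$ and*
$$c_2<s<a<c_1,\qquad h<c_1,\qquad \Delta<\Lambda\le2\Delta,\qquad c_1L\alpha^*<1,\qquad(\kappa-1)\Lambda>2c_1.$$

*Proof.* The assumption reads $\min\{K,\kappa-1\}\ge2c_1/\Delta$, and $2c_1/\Delta>2$. Since $\Delta<c_1-c_2$, we have $1/K<1-c_2/c_1$, and hence $c_2<s<\sqrt{c_1c_2}$. This gives the bounds on $a$ and $h$. Next,
$$0<\Lambda-\Delta=2(\sqrt{c_1c_2}-s)\le2\sqrt{c_1c_2}/K\le\Delta.$$
The last two claims follow from $\Lambda>\Delta$. ∎

Dividing the $f_i$ by $L$ and multiplying the steps by $L$ leaves the iterates unchanged. We may therefore take $L=1$ and $\mu=1/\kappa$ in proofs.

## 4. Conditions on Step Sizes for Global Convergence

We begin with the steps that the line search accepts.

**Lemma 4.1.** *If the terms are $L$-smooth and the directions are predictably preconditioned, then (3) holds for all $0\le\alpha\le2(1-\gamma)/(c_1L)$. Hence $\alpha_k\ge\min\{\alpha_0^k,\,2\delta(1-\gamma)/(c_1L)\}$.*

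*Proof.* Insert $\|d_k\|^2\le-c_1d_k^Tg_k$ into the descent lemma for $f_k$. ∎

Short initial steps are thus accepted without backtracking, and it suffices to study constant steps. The next result is the standard argument of [6, 7], applied to (4). We include it because we will show that it is asymptotically sharp.

**Proposition 4.2.** *Let Assumption 3.1 and conditions (4) hold, with $c_3\ge c_2$ and $\sigma>0$. Set $\bar\alpha=2\sigma/(c_1^2L)$. For every constant step $\alpha\in(0,\bar\alpha)$,*
$$\mathbb E[f(x^k)-f^*]\le\big(1-2\mu\rho\sigma\alpha(1-\alpha/\bar\alpha)\big)^k(f(x^0)-f^*).$$

*Proof.* Let $u=\nabla f(x^k)$. By (4) and strong growth,
$$\mathbb E_k[d_k]^Tu\le-c_2\|u\|^2+(c_3-c_2)\mathrm{Var}_k(g_k)\le-\rho\sigma\|u\|^2,$$
and $\mathbb E_k\|d_k\|^2\le c_1^2\rho\|u\|^2$. The descent lemma gives
$$\mathbb E_kf(x^{k+1})\le f(x^k)-\rho\sigma\alpha(1-\alpha/\bar\alpha)\|u\|^2.$$
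The PL inequality completes the proof. ∎

For preconditioned directions on convex problems, the exact threshold comes from a combination of the objective and the distance. Let $L=1$ and define
$$\theta=\frac{2s}{(\kappa-1)\Lambda},\qquad V(x)=(1-\theta)(f(x)-f^*)+\frac\theta2\|x-x^*\|^2.$$
By Lemma 3.5 we have $0<\theta<1$. So $V$ is $1$-smooth, and $f(x)-f^*\le V(x)\le\frac12\|x-x^*\|^2$.

**Lemma 4.3.** *Let Assumptions 3.2 and 3.4 hold with $L=1$, and let the directions be predictably preconditioned. Then $D=-\nabla V(x^k)^T\mathbb E_k[d_k]$ satisfies*
$$D\ge\frac{\alpha^*}2\,\mathbb E_k\|d_k\|^2,\qquad D\ge\frac{c_2\mu}2V(x^k).$$

*Proof.* Write $H=H_k$, $e=x^k-x^*$, $u=\nabla f(x^k)$, $v=e-u$ and $q=c_3^2/B$. Then $q(\kappa-1)=Kc_1c_2$ and $D=(u+\theta v)^THu$.

A convex, $\ell$-smooth function $\varphi$ minimized at $x^*$ satisfies [19, Theorem 2.1.5]
$$\|\nabla\varphi(x^k)\|^2\le\ell\,\nabla\varphi(x^k)^Te,\qquad \varphi(x^k)-\varphi(x^*)\le\nabla\varphi(x^k)^Te-\frac1{2\ell}\|\nabla\varphi(x^k)\|^2. \tag{6}$$
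Applied to each $f_i$, the first inequality gives $\mathrm{Var}_k(g_k)\le u^Tv/B$. Therefore
$$\mathbb E_k\|d_k\|^2\le Q:=\|Hu\|^2+q\,u^Tv.$$
The function $\frac12\|x-x^*\|^2-f(x)$ is convex and $(1-\mu)$-smooth, with gradient $v$ at $x^k$. The same inequality gives $\|v\|^2\le(1-\mu)v^T(u+v)$, that is,
$$\|v\|^2\le(\kappa-1)\,u^Tv. \tag{7}$$

Since $K\Lambda\theta=2q/h$, we can use (7) and then minimize over $v$ to get
$$\begin{aligned}
K\Lambda D-Q&=K\Lambda\,u^THu-\|Hu\|^2+2q\,v^T(H/h-I)u+q\,u^Tv\\
&\ge K\Lambda\,u^THu-\|Hu\|^2-Kc_1c_2\|(H/h-I)u\|^2\\
&=K\,u^T(c_1I-H)(H-c_2I)u\ \ge\ 0.
\end{aligned}$$
The last equality uses $Kc_1c_2/h^2=K-1$, $c_1c_2/h=s$ and $\Lambda+2s=c_1+c_2$. This proves the first claim. It also gives
$$u^Tv\le\frac{(\kappa-1)\Lambda}{c_1c_2}D. \tag{8}$$

For the second claim, note that $D\ge\frac12u^THu-\frac{\theta^2}2v^THv$. By (7), (8) and Lemma 3.5,
$$\frac{c_2}2\|u\|^2\le D+\frac{c_1\theta^2(\kappa-1)}2u^Tv\le\Big(1+\frac{2s^2}{c_2\Lambda}\Big)D\le\Big(1+\frac{2c_1}{\Lambda}\Big)D\le\kappa D.$$
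The second inequality in (6) gives $f(x^k)-f^*\le\frac12\|u\|^2+u^Tv$. Using (7) and (8) again,
$$V(x^k)\le\frac12\|u\|^2+u^Tv+\frac\theta2\|v\|^2\le\frac12\|u\|^2+\frac a\Lambda u^Tv\le\frac{2\kappa}{c_2}D.\qquad∎$$

**Proposition 4.4.** *Let Assumptions 3.2 and 3.4 hold, and let the directions be predictably preconditioned. For every constant step $\alpha\in(0,\alpha^*)$,*
$$\mathbb E[f(x^k)-f^*]\le\frac L2\|x^0-x^*\|^2\Big(1-\frac{c_2\mu\alpha}2\Big(1-\frac\alpha{\alpha^*}\Big)\Big)^k.$$

*Proof.* Take $L=1$. The descent lemma for $V$ and the first bound of Lemma 4.3 give
$$\mathbb E_kV(x^{k+1})\le V(x^k)-\alpha(1-\alpha/\alpha^*)D.$$
Apply the second bound and iterate. ∎

The choice $\alpha=\alpha^*/2$ gives the factor $1-c_2\mu\alpha^*/8$. We show next that the threshold is exact, and that this rate is optimal up to an absolute constant.

## 5. Limits of the Line Search with Uncorrelated Preconditioners

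We construct problems with one flat direction and many stiff ones. Let $L=1$, let $m$ be a large odd integer, and write $x=(y,z)\in\mathbb R^m\times\mathbb R$. Set $\tau=m^{-1/4}$ and $\mu'=\mu/(1-\tau)$.

The terms of the sum are indexed by all pairs $(\xi,S)$ of the following kind.

- The vector $\xi\in\mathbb R^m$ is a coordinate vector or its negative.
- The matrix $S$ comes from a perfect matching of the $m+1$ coordinates, with a sign on each pair. The entries $S_{jl}=S_{lj}$ equal that sign if $j$ and $l$ are matched, and zero otherwise.

Each $S$ is symmetric and orthogonal, and a uniformly drawn $S$ has mean zero. Define
$$p_\xi=\big(\sqrt{\mu'}\,\xi,\sqrt{1-\mu'}\big),\qquad P_\xi=I-p_\xi p_\xi^T,$$
$$f_{\xi,S}(x)=\tfrac12x^TP_\xi\big((1-\tau)I+\tau S\big)P_\xi x. \tag{9}$$
For large $m$, every term is convex, $1$-smooth and minimized at zero. Their average is
$$f(x)=\tfrac12(1-\tau-\mu/m)\|y\|^2+\tfrac12\mu z^2,$$
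so Assumption 3.2 holds. The matrices $S$ serve only to enforce the variance bound when $c_3<c_1$.

For $x\ne0$, write $x=Yw_1+Zw_2$, where $Y=\|y\|$ and $Z=|z|$. Here $w_1\in\mathbb R^m\times\{0\}$ and $w_2\in\{0\}\times\mathbb R$ are unit vectors, with a fixed choice when $Y$ or $Z$ vanishes.

Call a batch *regular at $x$* if its vectors $\xi_1,\dots,\xi_B$ are pairwise orthogonal and $|(\xi_j,0)^Tw_1|\le\tau$ for all $j$. In this section, the constants in $O(\cdot)$ do not depend on $m$, $x$, the batch or the step.

**Lemma 5.1.** *Let $m$ be large, let $x\neq0$, and let $g$ be the batch gradient of (9) at $x$.*

*(i) The batch is irregular with probability at most $\pi_m=Bm^{-1/2}+B^2/m$.*

*(ii) For a regular batch, there is a unit vector $w_3$, orthogonal to $w_1$ and $w_2$, such that*
$$g=Yw_1+\mu Zw_2+\sqrt{\mu(1-\mu)/B}\;Zw_3+O(\tau\|x\|).$$

*(iii) We have $\mathrm{Var}(g)\ge\mu\tau^2\|x\|^2/(2B)$. For every unit vector $w$, we have $\mathrm{Var}(w^Tg)\le6\|x\|^2/(Bm)$.*

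*Proof.* (i) We have $\mathbb E[((\xi,0)^Tw_1)^2]=1/m$, and two draws of $\xi$ fail to be orthogonal with probability $1/m$. Apply Markov's inequality and a union bound.

(ii) The Hessian of $f_{\xi,S}$ is within $2\tau$ of $P_\xi$. For each member of a regular batch, $p_\xi^Tx=\sqrt{1-\mu}\,z+O(\tau\|x\|)$. Hence
$$\nabla f_{\xi,S}(x)=\big(y-\sqrt{\mu(1-\mu)}\,z\xi,\ \mu z\big)+O(\tau\|x\|).$$
The average of the $\xi_j$ has norm $B^{-1/2}$, and its component along $w_1$ is at most $\tau$ in absolute value. Take $w_3$ to be its normalized part orthogonal to $w_1$, with the appropriate sign.

(iii) Variances scale with $1/B$, so let $B=1$. Then $g=(1-\tau)P_\xi x+\tau P_\xi SP_\xi x$. The second term has mean zero given $\xi$, so the variances of the two terms add. Each pair of coordinates is matched with probability $1/m$. Thus, for fixed vectors $w$ and $v$,
$$\mathbb E(w^TSv)^2=\frac1m\sum_{j<l}(w_jv_l+w_lv_j)^2\le\frac2m\|w\|^2\|v\|^2. \tag{10}$$
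It follows that
$$\mathbb E\|P_\xi SP_\xi x\|^2=\mathbb E\|P_\xi x\|^2-\mathbb E(p_\xi^TSP_\xi x)^2\ge(1-2/m)\,\mathbb E\|P_\xi x\|^2\ge\mu\|x\|^2/2,$$
which proves the first bound.

For the second, let $\bar p=\mathbb Ep_\xi$. Then
$$(p_\xi^Tw)(p_\xi^Tx)-(\bar p^Tw)(\bar p^Tx)=\big((p_\xi-\bar p)^Tw\big)(p_\xi^Tx)+(\bar p^Tw)\big((p_\xi-\bar p)^Tx\big).$$
Each term on the right has second moment at most $\|x\|^2/m$. So $\mathrm{Var}(w^TP_\xi x)\le4\|x\|^2/m$. By (10), the term containing $S$ contributes at most $2\|x\|^2/m$. ∎

From now on let Assumption 3.4 hold, and set $b=\sqrt{(c_1-s)(s-c_2)}$. Define $H(0)=c_2I$ and, for $x\ne0$,
$$H(x)=a\,w_1w_1^T+s\,w_2w_2^T-b\,(w_1w_2^T+w_2w_1^T)+(c_3-\tau)(I-w_1w_1^T-w_2w_2^T). \tag{11}$$
The block on the span of $w_1$ and $w_2$ has trace $c_1+c_2$ and determinant $c_1c_2$, so its eigenvalues are $c_1$ and $c_2$. By Lemma 5.1(iii),
$$\mathrm{Var}(H(x)g)\le(c_3-\tau)^2\mathrm{Var}(g)+\frac{12c_1^2\|x\|^2}{Bm}\le c_3^2\mathrm{Var}(g)$$
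for large $m$, because $m\tau^3\to\infty$. Thus $H_k=H(x^k)$ satisfies Definition 3.3 for large $m$.

The key step is to find a norm that this preconditioner prevents from decreasing quickly, whatever the step.

**Lemma 5.2.** *Let $\underline\alpha>\alpha^*$ and $\vartheta=2c_1c_2/(c_1+c_2)$. There are constants $\omega,\epsilon,\lambda_0\in(0,1)$ such that the following holds for all large $m$ and all $x\ne0$, with $W(x)=Z+\omega Y$ and $x^+=x-\alpha H(x)g$.*

*(i) For a regular batch and every $\alpha\ge0$, we have $W(x^+)\ge(1-\vartheta\mu\alpha)W(x)$.*

*(ii) For a regular batch and every $\alpha\ge\underline\alpha$, we have $W(x^+)\ge(1+\epsilon\alpha)W(x)$.*

*(iii) If $B=1$, then $W(x^+)\ge\lambda_0W(x)$ for every sample and every $\alpha$.*

*Proof.* For a regular batch, Lemma 5.1(ii) gives
$$H(x)g=(aY-b\mu Z)w_1+(s\mu Z-bY)w_2+\mu\sqrt{Kc_1c_2}\,Zw_3+O(\tau\|x\|).$$
For every angle $\phi$, we have $W(x^+)\ge(w_2+\omega\cos\phi\,w_1-\omega\sin\phi\,w_3)^Tx^+$. Therefore
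$$\begin{aligned}
W(x^+)\ge{}&Z\Big[1+\alpha\mu\big(\omega(b\cos\phi+\sqrt{Kc_1c_2}\sin\phi)-s\big)\Big]\\
&+\omega Y\Big[\cos\phi+\alpha\big(b/\omega-a\cos\phi\big)\Big]-O(\alpha\tau\|x\|).
\end{aligned}\tag{12}$$

We now choose $\omega$ and $\phi$. By (5),
$$b^2=s\Lambda-c_1c_2/K=s\Lambda(1-\alpha^*h/2). \tag{13}$$
Define
$$\cos\phi_*=1-\alpha^*h,\qquad\sin\phi_*=\frac{\alpha^*b\sqrt{Kc_1c_2}}s,\qquad\omega_*=\frac{s\Lambda}{b(c_1+c_2)}.$$
The angle is well defined, since (13) gives $\sin^2\phi_*=2\alpha^*h-(\alpha^*h)^2$. Using $(K-1)h=Ks$ and (13), we obtain
$$b\cos\phi_*+\sqrt{Kc_1c_2}\sin\phi_*=b\big(1+\alpha^*(K-1)h\big)=b(1+2s/\Lambda)=s/\omega_*,$$
$$b/\omega_*-a\cos\phi_*=(c_1+c_2)(1-\alpha^*h/2)-a(1-\alpha^*h)=s+h/K=h.$$
The second identity implies $b/\omega_*-a=h(1-a\alpha^*)>0$. In particular $\omega_*<b/a<1$, because $b^2<as<a^2$. We also have $s-\omega_*b=2s^2/(c_1+c_2)<\vartheta$.

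Choose $\omega\in(\omega_*,b/a)$ so close to $\omega_*$ that
$$h':=b/\omega-a\cos\phi_*>h\alpha^*/\underline\alpha.$$

For (i), take $\phi=0$ in (12). The first bracket is at least $1-2\alpha\mu s^2/(c_1+c_2)$, and the second is at least $1$.

For (ii), take $\phi=\phi_*$. The first bracket equals $1+\alpha\mu s(\omega/\omega_*-1)$. The second equals $1-\alpha^*h+\alpha h'$, which is at least $1+\alpha(h'-h\alpha^*/\underline\alpha)$ for $\alpha\ge\underline\alpha$.

In both cases there is a positive margin that is proportional to $\alpha$ and independent of $m$. Since $\|x\|\le W(x)/\omega$, this margin absorbs the error term in (12) for large $m$.

For (iii), note that $p_\xi^Tg=0$. Writing $H=H(x)$, we get $p_\xi^TH^{-1}x^+=p_\xi^TH^{-1}x$ for every $\alpha$. Moreover,
$$c_1c_2H^{-1}x=(sY+bZ)w_1+(bY+aZ)w_2.$$
Since $as>b^2$, we have $bY+aZ\ge(b/s)(sY+bZ)$. Hence
$$\frac{\|x^+\|}{c_2}\ge|p_\xi^TH^{-1}x|\ge\frac{sY+bZ}{c_1c_2}\Big(\frac bs\sqrt{1-\mu'}-\sqrt{\mu'}\Big).$$
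By (13) and Lemma 3.5, $(\kappa-1)b^2>(\kappa-1)s\Lambda/2>s^2$. The last factor therefore has a positive limit as $m\to\infty$. The claim follows from $\omega\|x\|\le W(x)\le\sqrt2\|x\|$. ∎

We can now state the main result. A *step size rule* is any choice of $\alpha_k\ge0$ based on the problem, the past and the current batch.

**Theorem 5.3.** *Let $0<c_2<c_3\le c_1$, $B$ and $\kappa$ satisfy Assumption 3.4, and let $\underline\alpha>\alpha^*$. There are a quadratic problem satisfying Assumption 3.2, a starting point $x^0\neq x^*$, and a preconditioner $H_k=H(x^k)$ satisfying Definition 3.3, with the following properties.*

*(i) For every step size rule and every $k$,*
$$\mathbb E[f(x^k)-f^*]\ge\tfrac12(1-2c_2\mu\alpha^*)^{2k}(f(x^0)-f^*).$$

*(ii) For every rule with $\alpha_k\ge\underline\alpha$ for all $k$, the quantity $\mathbb E[f(x^k)-f^*]$ tends to infinity at least geometrically.*

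*(iii) If $B=1$, then almost surely $\liminf_k(f(x^k)-f^*)^{1/k}$ is at least $(1-2c_2\mu\alpha^*)^2$ in case (i), and exceeds $1$ in case (ii).*

*Proof.* Take $L=1$. Use the problem (9), the preconditioner (11) and $x^0=(0,1)$. Since $\vartheta<2c_2$, we may decrease $\underline\alpha$ so that $\vartheta\underline\alpha<2c_2\alpha^*$. By Lemma 5.2, a regular batch multiplies $W$ by at least $\lambda$, where
$$\lambda=1-\vartheta\mu\underline\alpha>1-2c_2\mu\alpha^*>0\quad\text{in case (i)},\qquad\lambda=1+\epsilon\underline\alpha\quad\text{in case (ii)}.$$
Since $W\ge0$, it follows that $\mathbb E_kW(x^{k+1})\ge(1-\pi_m)\lambda W(x^k)$. For large $m$, the factor $(1-\pi_m)\lambda$ still exceeds $1-2c_2\mu\alpha^*$ in case (i), and $1$ in case (ii).

We have $f\ge\mu W^2/4$, $W(x^0)=1$ and $f(x^0)=\mu/2$. Jensen's inequality now proves (i) and (ii).

For (iii), we may assume $\lambda_0\le\lambda$. By the strong law for bounded martingale differences, the upper limiting frequency of irregular samples is almost surely at most $\pi_m$. Lemma 5.2(iii) gives
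$$\liminf_kW(x^k)^{1/k}\ge\lambda^{1-\pi_m}\lambda_0^{\pi_m}.$$
The right side tends to $\lambda$ as $m\to\infty$, so a large $m$ suffices. ∎

The problem in Theorem 5.3 has a large but fixed dimension, which does not depend on the number of iterations or on the step size rule. Together with Section 4, the theorem gives the following conclusions.

**Corollary 5.4.** *Let Assumption 3.4 hold. Consider all problems satisfying Assumption 3.2 and all predictably preconditioned directions.*

*(i) Suppose that $c_1L\alpha^*<2\delta(1-\gamma)$, which holds for large $\kappa$. The line search with constant initial step $\alpha_0$ converges linearly in expectation on every instance if $\alpha_0<\alpha^*$. It diverges in expectation on some instance if $\alpha_0>\alpha^*$.*

*(ii) Let $\varepsilon\le1/\kappa$. With the best step size rule, the worst-case number of iterations needed to reduce the expected gap by a factor $\varepsilon$ is, up to absolute constants,*
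$$c_3^2\Big(\frac1{c_2}-\frac1{c_1}\Big)^2\,\frac{\kappa^2}B\,\log\frac1\varepsilon.$$

*Proof.* For (i), Lemma 4.1 shows that a step $\alpha_0<\alpha^*$ is always accepted, so Proposition 4.4 applies. If $\alpha_0>\alpha^*$, apply Theorem 5.3(ii) with $\underline\alpha=\min\{\alpha_0,2\delta(1-\gamma)/(c_1L)\}$.

For (ii), use Theorem 5.3(i) and Proposition 4.4 with $\alpha=\alpha^*/2$, noting that $\frac L2\|x^0-x^*\|^2\le\kappa(f(x^0)-f^*)$. Both bounds have order $\log(1/\varepsilon)/(c_2\mu\alpha^*)$. Substitute (5) and $\Delta<\Lambda\le2\Delta$. ∎

For $c_3=c_1$, the number of sampled gradients is thus of order $(\chi-1)^2\kappa^2\log(1/\varepsilon)$, for every batch size allowed by Assumption 3.4. For $B=1$, convexity improves the worst-case bound obtained from [7] by a factor of order $(1-1/\chi)^2$, and by no more.

**Corollary 5.5.** *Fix $c_1>c_2$, $\gamma$ and $\delta$. Let $B=1$ and $c_3=c_2(1+\frac1{2\kappa})$. For all sufficiently large $\kappa$, we have $\sigma>0$, and the following holds.*

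*(i) There are a problem satisfying Assumption 3.2 and directions satisfying (4) on which the line search diverges almost surely for every choice of initial steps $\alpha_0^k\ge\delta\alpha_{\rm low}$.*

*(ii) Under Assumption 3.1 and conditions (4), the worst-case complexity with the best step size rule is $\Theta(\kappa^2\log(1/\varepsilon))$ for $\varepsilon\le1/\kappa$. The line search attains this order with $\alpha_0^k=\bar\alpha/2$.*

*Proof.* Here $\rho=\kappa$ and $c_2/2\le\rho\sigma\le c_2$. For large $\kappa$, Assumption 3.4 holds and $\alpha^*=\Theta(1/(\kappa L))$, so $\alpha^*<\delta\alpha_{\rm low}$. The accepted steps in (i) are at least $\delta\alpha_{\rm low}$, and Theorem 5.3(iii) applies.

The lower bound in (ii) is Theorem 5.3(i). For large $\kappa$ we have $\bar\alpha/2\le\alpha_{\rm low}$, so this step is accepted. Proposition 4.2 then gives the factor $1-c_2^2/(4c_1^2\kappa^2)$. ∎

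Corollary 5.5 does not contradict [1], since $\eta\alpha_{\max}>1$ on these examples. It shows that, for large $\kappa$, no sharper analysis can give convergence anywhere in the range of initial steps considered there.

## 6. Limits for General and Diagonal Directions

Conditions (4) allow more than preconditioning. We now take $c_3=c_2$, the value that corresponds to $d_k=-c_2g_k$. For $B=1$, Proposition 4.2 gives convergence below $\bar\alpha=2c_2/(c_1^2\kappa L)$, even for nonconvex problems. Asymptotically, convexity does not improve this bound at all.

**Theorem 6.1.** *Let $B=1$, $c_3=c_2<c_1$ and $t>1$. For all sufficiently large $\kappa$, there are a quadratic problem satisfying Assumption 3.2, a starting point, and directions satisfying (4), such that the constant step $t\bar\alpha$ makes $\mathbb E[f(x^k)-f^*]$ grow at least geometrically. For fixed $\gamma$ and large $\kappa$, this step is accepted by (3).*

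*Proof.* Take $L=1$ and use the problem (9). At $x\ne0$, let
$$\tilde w=\frac{Yw_2-\mu Zw_1}{\sqrt{Y^2+\mu^2Z^2}}.$$
Let $w$ be the normalized projection of $\tilde w$ onto the orthogonal complement of $\{g,\nabla f(x)\}$. Put $w=0$ if this projection vanishes or $x=0$. Define
$$d=-c_2g+\beta\|g\|w,\qquad\beta=\sqrt{c_1^2-c_2^2}.$$
Then $\|d\|\le c_1\|g\|$, $d^Tg=-c_2\|g\|^2$ and $d^T\nabla f(x)=-c_2g^T\nabla f(x)$. Thus $\mathrm{Cov}(d,g)=-c_2\mathrm{Var}(g)$, and (4) holds.

Write the step as $\alpha=\hat\alpha\mu$, where $\hat\alpha=2tc_2/c_1^2$. Set $R=\hat\alpha c_1^2/\beta$, and consider the cone
$$\mathcal C=\{x\ne0:\ Y\le R\mu^{3/2}Z\}.$$
By homogeneity, take $Z=1$ and $Y=r\mu^{3/2}$ with $0\le r\le R$.

Fix $\mu$ and a regular sample. By Lemma 5.1(ii), up to errors $O(\tau)$,
$$\nabla f(x)=Yw_1+\mu w_2,\qquad g=Yw_1+\mu w_2+\sqrt{\mu(1-\mu)}\,w_3.$$
These two vectors are orthogonal to $\tilde w$, and they are linearly independent uniformly in $r$. Hence $w=\tilde w+O(\tau)$.

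For the moment, omit all terms $O(\tau)$. Put
$$\psi=\sqrt{(Y^2+\mu)/(Y^2+\mu^2)}=\mu^{-1/2}(1+O(\mu)).$$
As $\mu\to0$, uniformly in $r$, the next iterate satisfies
$$Z^+=1-\alpha c_2\mu+\alpha\beta\psi Y=1+\hat\alpha\mu^2(\beta r-c_2)+O(\mu^3),$$
$$\begin{aligned}
(Y^+)^2&=\big((1-\alpha c_2)Y-\alpha\beta\psi\mu\big)^2+\alpha^2c_2^2\mu(1-\mu)\\
&=\mu^3\big[r^2-2\hat\alpha\beta r+\hat\alpha^2c_1^2\big]+O(\mu^4).
\end{aligned}$$
The bracket is convex in $r$, and it is smaller than $R^2$ at $r=0$ and at $r=R$. So $x^+$ lies strictly inside $\mathcal C$ for small $\mu$. Moreover,
$$f(x^+)-f(x)=\tfrac12\big((Y^+)^2-Y^2\big)+\tfrac\mu2\big((Z^+)^2-1\big)=\hat\alpha c_2(t-1)\mu^3+O(\mu^4).$$

Fix $\mu$ small enough that both conclusions hold with a positive margin, uniformly in $r$. They then survive the errors $O(\tau)$ for large $m$. Thus there is an $\epsilon>0$, independent of $m$, such that a regular sample keeps the iterate in $\mathcal C$ and multiplies $f$ by at least $1+\epsilon$.

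Start in $\mathcal C$ and consider the event that the first $k$ samples are all regular. Since $f\ge0$,
$$\mathbb Ef(x^k)\ge\big((1-\pi_m)(1+\epsilon)\big)^kf(x^0),$$
which grows geometrically for large $m$. Finally, $t\bar\alpha\le\alpha_{\rm low}$ for large $\kappa$. ∎

High dimension was used to obtain exact constants. Divergence at steps of order $1/(\kappa L)$ already occurs for two equations in two unknowns, with a diagonal preconditioner.

**Proposition 6.2.** *Let $0<\zeta<1$ and $0<\nu\le\zeta/24$. Consider the two terms*
$$f_\pm(x)=\tfrac14\big((1\pm\nu)x_1+(1\mp\nu)x_2\big)^2,$$
*which satisfy Assumption 3.2 with $L=1+\nu^2$ and $\mu=\nu^2$. Let $H(x)=\mathrm{diag}(1-\zeta,1+\zeta)$ if $|x_1|\ge|x_2|$, and exchange the two entries otherwise. For $B=1$ and every constant step $\alpha\in[144\nu^2/\zeta^2,1/4]$, the iterates diverge almost surely from every $x^0\ne0$.*

*Proof.* In the coordinates $y=(x_1+x_2)/\sqrt2$ and $z=(x_1-x_2)/\sqrt2$, the terms are $\frac12(y+\xi\nu z)^2$ with $\xi=\pm1$. By symmetry, we may analyze one step from a point with $y,z\ge0$, where $H$ has off-diagonal entries $-\zeta$. The update is
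$$y^+=\bar y-\xi\alpha\nu(z-\zeta y),\qquad\bar y=(1-\alpha)y+\alpha\zeta\nu^2z,$$
$$z^+=\bar z-\xi\alpha\nu(y-\zeta z),\qquad\bar z=(1-\alpha\nu^2)z+\alpha\zeta y.$$
Define the norm
$$W(y,z)=\max_{|t|\le1}\big\{(1-\nu^2t^2)|z|+\zeta ty/4\big\}.$$
It lies between $\max\{|z|,\zeta|y|/4\}$ and $|z|+\zeta|y|/4$. At the current point, the maximum is attained at $t_0=\min\{1,\zeta y/(8\nu^2z)\}$. We claim that
$$\mathbb EW^+\ge W+\alpha\max\{\nu^2z,\zeta y/4\}. \tag{14}$$

If $\zeta y\ge4\nu^2z$, use $t=t_0$ in the definition of $W^+$. This gives
$$\mathbb EW^+-W\ge\alpha\big[(1-\nu^2)(\zeta y-\nu^2z)-\zeta y/4\big]\ge\alpha\zeta y/4.$$

Otherwise, $t_0<1/2$ and $y\le\zeta z$. Use $t=t_0-\xi t_1$, where $t_1=12\nu/\zeta\le1/2$. Then
$$\mathbb E[t^2z^+]\le(t_0^2+t_1^2)\bar z,\qquad\mathbb E[ty^+]=t_0\bar y+t_1\alpha\nu(z-\zeta y).$$
Since $t_1^2\le\alpha$, we obtain
$$\mathbb EW^+-W\ge\nu^2(2\alpha-t_1^2)z+\alpha\zeta y\big(\tfrac34-4\nu^2\big)\ge\alpha\nu^2z.$$
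This proves (14).

Squaring (14) and using the lower bound on $W$, we get
$$(\mathbb EW^+)^2\ge W^2+\alpha(\nu^2z^2+\zeta^2y^2/16)\ge W^2+\alpha\nu^2\|x\|^2.$$
By the triangle inequality, the two possible values of $W^+$ differ from their mean by at most $\frac54\alpha\nu\|x\|$. As $\alpha\le1/4$, their product is at least
$$W^2+\tfrac12\alpha\nu^2\|x\|^2\ge(1+\alpha\nu^2/4)W^2.$$
So $\log W(x^k)$ has conditional drift at least $\frac12\log(1+\alpha\nu^2/4)$. Its increments are bounded, because $\alpha(1+\zeta)L<1$. The martingale strong law completes the proof. ∎

For $\gamma\le1/2$, all these steps pass the test (3), and either diagonal matrix used alone gives linear convergence. The switching rule is also a familiar one. Indeed, $\mathbb E[g_1^2]-\mathbb E[g_2^2]=2\nu^2(x_1^2-x_2^2)$, so it gives the smaller weight to the coordinate whose stochastic gradient has the larger second moment.

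## 7. Conclusions

For sufficiently ill-conditioned convex interpolating problems, we found the exact critical step size of SGD with a preconditioner chosen before the sample. For fixed, distinct eigenvalue bounds and a fixed batch size, the worst-case complexity is quadratic in the condition number, whatever rule selects the steps.

The same order is optimal under the conditions of [1] with $c_3=c_2(1+\frac1{2\kappa})$. For large $\kappa$, those conditions guarantee convergence once the initial step is reduced to order $1/(\kappa L)$, and the line search cannot detect the need for this reduction. A guarantee for longer steps must therefore use more than eigenvalue bounds and lack of correlation, for instance the monotonicity assumed in [8].

We have not determined the exact threshold when Assumption 3.4 fails. It also remains open whether the update formulas of specific quasi-Newton or adaptive methods rule out the behavior found here.
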